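# Optimal Congruence Proofs of Polynomial Tree Size in Truly Subcubic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A congruence closure procedure justifies each answer with a proof, and the cost of replaying that proof grows with its tree size. For $n$ terms of bounded arity, Flatt, Coward, Willsey, Tatlock and Panchekha minimize tree size in $O(n^5)$ time. Knuth's generalization of Dijkstra's algorithm lowers this to $O(n^3)$. We give a randomized algorithm that finds a proof of exactly minimal tree size $L$ in time $O(n^{3-c}\,\mathrm{polylog}\,L)$, for a small absolute constant $c>0$. This is truly subcubic whenever $L\le 2^{n^{o(1)}}$. It uses the recent Exact Triangle algorithm of Alman and Vassilevska Williams as a subroutine. A second randomized algorithm finds a proof of tree size at most $(1+\varepsilon)L$ in time $O(n^\omega\varepsilon^{-3}\,\mathrm{polylog}(nL))$, where $\omega$ is the exponent of matrix multiplication.

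## I. Introduction

SMT solvers and equality saturation engines use congruence closure to decide which terms are equal. Clients that do not trust these tools ask for a proof and replay it one rewrite at a time. The number of rewrites is the *tree size* of the proof, and it can vary greatly between proofs of the same equality.

Flatt et al. [1] showed that tree size can be minimized in polynomial time. Their algorithm TreeOpt has a stated bound of $O(n^5)$ on $n$ terms. A classical method of Knuth [5] needs only $O(n^3)$ arithmetic operations, the best previous bound that we know.

Faster all-pairs shortest paths (APSP) does not by itself improve on this. The cost of a congruence edge is a sum of other distances in the same graph, so edge costs become known only as the search advances. Fast matrix algorithms need large batches of work in advance. We show how to create such batches.

In both theorems below, the input is a c-graph (Section III) on $n$ terms of bounded arity, with two provably equal terms $s,t$. It may contain all possible congruence edges. We write $L$ for the minimal tree size of a proof of $s=t$. The algorithms are not given $L$, and they return proofs with repeated subproofs shared.

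**Theorem 1.** *There is a randomized algorithm that, with high probability, finds a proof of $s=t$ of tree size exactly $L$ in time $O(n^{3-c}\,\mathrm{polylog}\,L)$, where $c=6\cdot10^{-6}$.*

**Theorem 2.** *For $0<\varepsilon\le1$, there is a randomized algorithm that, with high probability, finds a proof of $s=t$ of tree size at most $(1+\varepsilon)L$ in time $O(n^\omega\varepsilon^{-3}\,\mathrm{polylog}(nL))$.*

Here $\omega$ is any exponent for which $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. One may take $\omega=2.372$ [8], and a recent preprint gives every $\omega>9/4$ [9].

| Algorithm | Tree size | Time |
|---|---|---|
| TreeOpt [1] | $L$ | $O(n^5)$ operations |
| Knuth [5] | $L$ | $O(n^3)$ operations |
| Greedy [1] | no guarantee | $O(n\log n)$, given $O(n)$ edges |
| Theorem 1 (randomized) | $L$ | $O(n^{3-c}\,\mathrm{polylog}\,L)$ |
| Theorem 2 (randomized) | $\le(1+\varepsilon)L$ | $O(n^\omega\varepsilon^{-3}\,\mathrm{polylog}(nL))$ |

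Theorem 1 beats the cubic bound whenever an optimal proof can be replayed in $2^{n^{o(1)}}$ steps. It does not do so for exponential $L$. Both results are asymptotic, and we have not tried to optimize $c$.

We first reduce proof minimization to $O(\log L)$ shortest path problems (Section III). We then solve these exactly (Section IV) and approximately (Section V). Finally, we reduce triangle problems to both tasks (Section VI).

## II. Background and Related Work

From $a=b$ and $b=c$, congruence gives $f(a,a)=f(c,c)$. The natural proof uses two distinct equalities, so its *DAG size* is 2. It uses each twice, so its tree size is 4.

***Small congruence proofs.*** Nieuwenhuis and Oliveras [2] extract proofs from congruence closure efficiently, without minimizing them. Minimizing DAG size is NP-hard [3]. This motivated the tree size algorithms of [1], whose approach was later implemented in cvc5 [4].

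Knuth's algorithm applies with one unknown per pair of terms and one rule per vertex and edge, which gives $O(n^3)$ rules. Tree size has also been minimized in polynomial time for description logic proofs [6].

***Subcubic algorithms.*** Alman and Vassilevska Williams [7] gave the first truly subcubic algorithms for APSP and Exact Triangle. Jin [11] refuted the hypothesis [10] that the textbook simulation of dense nondeterministic automata is optimal. That simulation is essentially an unweighted, layered case of our shortest path problem. We do not use Jin's result and claim no novelty for that case.

***Borrowed techniques.*** Our reduction to shortest paths follows the idea of Newtonian program analysis [12] and its tensor product form [13].

Section IV-B adapts the shortcut constructions of Fineman [14], Jambulapati, Liu and Sidford [15], and Cao, Fineman and Russell [16]. The pivot labels, the tournament argument and the shrinking radii come from those papers. Stopping the recursion once balls are small also appears in [17]. Sections IV-C and IV-D adapt scaling and smoothing ideas from [18]–[21]. These algorithms read every arc, whereas our graph has $n^3$ arcs and must remain implicit.

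Section V builds on Assadi, Hoppenworth and Sundaresan [22], who combine a spanner with edges sampled by multiplicative weights. We draw the samples by matrix multiplication and handle the correlations this causes.

## III. From Proofs to Paths

### A. C-graphs

**Definition 1.** A *c-graph* is an undirected graph on a set $V$ of $n$ distinct terms, closed under subterms, with $O(1)$ edges between any two terms. An edge $(x,y)$ is either an *equality edge* or a *congruence edge*. A congruence edge has a nonempty list of $O(1)$ *premises* $(x_i,y_i)$, where $x_i\ne y_i$ are children of $x$ and $y$ respectively.

This covers both the usual congruence rule and the single-premise edges of [1].

**Definition 2.** A *proof* of $u=v$ is a walk from $u$ to $v$ together with, recursively, a proof of every premise of every congruence edge on the walk. Proofs are finite. The *tree size* counts all occurrences of equality edges. Let $d(u,v)$ be the minimal tree size, or $\infty$ if there is no proof.

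The function $d$ is symmetric, obeys the triangle inequality, and is at least 1 off the diagonal. We have $L=d(s,t)$.

Consider an optimal proof with the fewest edge occurrences. Its walks are simple paths. No edge occurs within its own subproofs, since the inner occurrence could replace the outer one. Thus the proof meets the validity condition of [1]. Its nesting depth is $O(n^2)$, so $\log L=O(n^2\log n)$.

We use a RAM with $O(\log n)$-bit words and assume that $n$ exceeds a suitable constant. "With high probability" (w.h.p.) means with probability at least $1-n^{-C}$ for any desired constant $C$. Only polynomially many such events arise, so we leave union bounds implicit.

### B. The Pair Graph

The key observation is that a proof of size below $2R$ cannot have two disjoint parts of size at least $R$. If all distances below $R$ are known, only one chain of nested subproofs remains to be found.

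**Definition 3.** An *estimate* is a symmetric matrix $\rho\ge d$ over $\mathbb N\cup\{\infty\}$ with zero diagonal. It is *$(\lambda,R)$-accurate*, for $\lambda\ge1$, if $\rho(u,v)\le\lambda d(u,v)$ whenever $d(u,v)<R$.

**Definition 4.** The *pair graph* $P(\rho)$ is a directed graph on $V\times V$ with source $o=(s,s)$. The set $\{u\}\times V$ is *row* $u$. For all $u,x,y$ there is a *move* $(u,x)\to(u,y)$ of cost $\rho(x,y)$. There are also $O(n^2)$ *links*:

- $o\to(u,u)$ and $(u,v)\to(v,u)$, of cost 0, for all $u,v$;
- $o\to(x,y)$, of cost 1, for each equality edge $(x,y)$;
- $(x_i,y_i)\to(x,y)$, of cost $\sum_{j\ne i}\rho(x_j,y_j)$, for each congruence edge $(x,y)$ and each of its premises.

**Lemma 1.** *If $\rho$ is $(\lambda,R)$-accurate, then the distances from $o$ in $P(\rho)$ form a $(\lambda,2R)$-accurate estimate.*

*Proof.* Every arc $z\to z'$ satisfies $d(z')\le d(z)+\text{cost}$, so the distances are at least $d$. The links of cost 0 give symmetry and a zero diagonal.

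We show by induction on nesting depth that a proof of $u=v$ of size $S<2R$ gives a path to $(u,v)$ of cost at most $\lambda S$. This is clear for an empty walk. Otherwise, let $(x,y)$ be an edge of the walk that contributes most to $S$.

If it is an equality edge, reach $(x,y)$ by its link. If it is a congruence edge, reach the premise with the largest subproof by induction, and take the link to $(x,y)$. Each other premise has a subproof of size at most $S/2<R$, so the link pays at most $\lambda$ times that size for it.

Every other edge of the walk also contributes less than $R$. Hence the corresponding move costs at most $\lambda$ times its contribution. Use these moves to go from $(x,y)$ to $(x,v)$, swap to $(v,x)$, move to $(v,u)$, and swap again. ∎

```
def minimize(s, t):
  rho = 0 on the diagonal, infinity elsewhere
  R = 1
  while rho[s, t] >= R:
    rho = distances from o in P(rho)
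    R = 2 * R
    replace entries of rho that are >= 2 * R by infinity
  return rho[s, t]
```
*Fig. 1. The outer loop of both algorithms.*

The initial estimate in Fig. 1 is $(1,1)$-accurate, and the truncation preserves $(\lambda,R)$-accuracy for $\lambda\le2$. Suppose each pass ends with such an estimate. Then the loop stops once $R>2L$, if not earlier. On exit, $L\le\rho(s,t)<R$, so $\rho(s,t)\le\lambda L$.

## IV. Optimal Tree Size

We must find exact distances in $P(\rho)$ without reading all $n^3$ moves. We first do so for searches whose radius is small compared with the length of a move. We then remove this restriction.

Pad $V$ so that $n=b^{10}$ with $b$ a power of two. Put $N=n^2$ and $\mu=0.00013$. Call a computation *fast* if w.h.p. it is correct and takes time $n^{3-\mu/20+o(1)}\,\mathrm{polylog}\,L$. A sequence of $n^{o(1)}\,\mathrm{polylog}\,L$ fast computations is fast. All integers in this section have $O(\log(nL))$ bits.

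### A. Searching Pattern Graphs

We use two known results.

- **Exact Triangle** [7, Theorem 2]. One can decide whether an $m$-vertex graph with integer edge weights of absolute value $m^{O(1)}$ has a triangle of weight zero in time $O(m^{2.9983})$.
- **Equality product** [25]. For $m\times m$ matrices $X,Y$, all the numbers $|\{k:X_{ik}=Y_{kj}\}|$ can be computed in time $m^{(3+\omega)/2+o(1)}\le O(m^{2.69})$.

The next lemma is the counting reduction of Chan, Vassilevska Williams and Xu [23]. We include a proof to fix the exponent.

**Lemma 2.** *For $b\times b$ integer matrices $X,Y,Z$, all the numbers $|\{k:X_{ik}+Y_{kj}=Z_{ij}\}|$ can be computed w.h.p. in time $O(b^{3-\mu}\,\mathrm{polylog}\,L)$.*

*Proof.* Reduce the entries modulo a random prime $p$ of sufficiently large polynomial size. W.h.p. no new equation becomes true. Treating the targets $Z_{ij}$ and $Z_{ij}+p$ separately leaves two instances with entries $b^{O(1)}$.

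Call a solution $k$ a *witness* for $(i,j)$. A pair is *active* while it has fewer than $\lceil b^{3/4}\rceil$ recorded witnesses. Split the index triples into cubes of side $\lceil b^{0.08}\rceil$. In each cube, run Exact Triangle on the active pairs. If it succeeds, scan the cube and record their witnesses. The tests cost $O(b^{3-0.000136})$ in total. At most $O(b^{2.75})$ succeed, so the scans cost $O(b^{2.99})$.

Pairs that remain active are now fully counted. Greedily choose $O(b^{1/4}\log b)$ indices that include a recorded witness of every other pair. If $k_0$ is a witness for $(i,j)$, then $k$ is one exactly when
$$X_{ik}-X_{ik_0}=Y_{k_0j}-Y_{kj}.$$
One equality product per chosen index finishes the count in time $O(b^{2.95})$. ∎

**Definition 5.** A *pattern* consists of two $n\times n$ integer matrices $A,B$ and a positive integer length. It represents all arcs $(u,x)\to(u,y)$ with
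$$A(u,x)+B(x,y)=A(u,y),$$
each with that length. A *pattern graph* on $V\times V$ has $O(\log n)$ patterns and $n^{2.8+o(1)}$ explicit arcs of nonnegative integer length. It has *grain* $\sigma$, a power of two, if all pattern lengths are at least $\sigma$.

The reverse of a pattern graph is a pattern graph. So is its restriction to the arcs inside the classes of a partition: add a sufficiently large multiple of each node's class number to $A$.

**Lemma 3 (Search).** *Let $G$ be a pattern graph of grain $\sigma$.*

1. *Given start times $g(z)\in\mathbb N\cup\{\infty\}$, a fast computation finds $\min_{z}(g(z)+d_G(z,z'))$ and a minimizing $z$, for every $z'$ where the minimum is at most $b^9\sigma$.*
2. *Listing the arcs of a pattern that has at most $n^{2.8+o(1)}$ arcs is fast.*

*Proof.* Run Dijkstra's algorithm in at most $b^9+1$ windows of width $\sigma$. A pattern arc leads beyond the current window, so we can settle all nodes of a window using explicit arcs alone. Afterwards we relax their pattern arcs, taking the nodes of each row in order of distance.

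Fix a pattern. Its arcs have equal length, so only the first arc relaxed into each node matters. For each row, maintain the set $S$ of columns not yet hit by this pattern and an earlier snapshot $S_0\supseteq S$. Split the columns into groups of size $b$. For each node of the row and each group, store the number of arcs from that node into the part of $S_0$ in that group.

To *refresh* a row is to set $S_0=S$ and recompute its counts. A batch of up to $b$ rows can be refreshed with $(n/b)^2$ calls to Lemma 2, using large dummy entries for columns outside $S$. We begin by refreshing all rows. We omit polylogarithmic factors below.

Put $\nu=b^{\mu/2}$, and call a row *stale* if $|S_0\setminus S|>n/\nu$. To process a node in a row that is not stale, copy its $n/b$ counts and subtract its arcs into $S_0\setminus S$. Then scan each group whose count is still positive, relaxing the arcs into $S$ and removing their targets from $S$. Every scan removes a column. The total cost is $O(n^2(n/b+n/\nu)+n^2b)=O(n^3/\nu)$.

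A stale row with unprocessed nodes waits. When every row has finished the window or is waiting, refresh all waiting rows in batches and continue. A row becomes stale at most $\nu$ times in the whole search. A row that waits at some refresh step also waited at all earlier steps of that window. Hence there are at most $\nu$ such steps per window.

Counting full and partial batches gives $O(\nu n/b+\nu b^9)=O(\nu n/b)$ batches. Their total cost is $O(\nu n^3b^{-\mu})$. Both costs are $O(n^{3-\mu/20})$.

For part 2, compute the initial counts and scan each group with a positive count. The scans cost at most $b\cdot n^{2.8+o(1)}$. ∎

### B. Coarsening

To search farther, we need a larger grain. Lengthening the pattern arcs does little harm if paths use few of them, and shortcuts make this so. Put $\alpha=2^{\lceil(\log_2n)^{2/3}\rceil}=n^{o(1)}$.

**Lemma 4 (Coarsening).** *Given a pattern graph $G$ of grain $\sigma$, let $D=b^8\sigma$. A fast computation builds a pattern graph $G'$ of grain $b\sigma$ such that, for all pairs of nodes,*
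$$d_G\le d_{G'}\le\alpha\,(d_G+D).$$

*Proof.* Let $k=2^{\lceil\sqrt{\log_2n}\rceil}$, and let $I=O(\sqrt{\log n})$ be least with $k^I\ge b^6$. Set
$$p_i=k^{2i}/N,\qquad \ell_i=D/k^i,\qquad M_i=k^2\ell_i.$$
Note that $3M_{i+1}+\ell_i\le M_i$.

***Construction.*** We build a set $F$ of explicit arcs while refining a partition of the nodes. Let $\Gamma_i$ be the restriction of $G$ to the classes after level $i$, with $\Gamma_0=G$. Level $i=1,\dots,I$ measures distances in $\Gamma_{i-1}$ and has three steps.

1. Make each node a *pivot* independently with probability $p_i$. Independently choose one integer $r$ uniformly from $[M_i,2M_i)$.
2. For each pivot $p$, add to $F$ an arc from $p$ to every node it reaches within distance $3M_i$. Likewise add an arc to $p$ from every node that reaches it within $3M_i$. Each arc has the corresponding distance as its length.
3. Let $\mathrm{Out}(p)$ and $\mathrm{In}(p)$ be the forward and backward balls of radius $r$ around $p$. Refine the partition by membership in all these balls. Make each node of any $\mathrm{Out}(p)\cap\mathrm{In}(p)$ a singleton class.

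Finally, add to $F$ all pattern arcs of $\Gamma_I$ of length at most $\ell_I$. No arc of $F$ shortens a distance in $G$.

For a node set $Q$, let $\mathrm{Near}_i(Q)$ contain the nodes at $\Gamma_i$-distance at most $3M_{i+1}$ to or from a node of $Q$. A pivot *bridges* $Q$ if both of its balls of radius $r$ meet $Q$.

**Claim.** *For a suitable $q=\Theta(\log n)$, the following holds. Fix $\Gamma_{i-1}$, $r$, and a path $Q$ in $\Gamma_{i-1}$ of length at most $\ell_i$. W.h.p., either a pivot of level $i$ bridges $Q$, or $|\mathrm{Near}_i(Q)|\le q/p_i$.*

To prove the claim, let $X$ be the set of nodes that reach $Q$ within distance $3M_{i+1}$ in $\Gamma_{i-1}$. For $v\in X$, let $f(v)$ be the first node of $Q$ so reached. Say that $v$ *survives* if it still reaches $Q$ within this distance in $\Gamma_i$. Take distinct $u,v\in X$ with $f(u)$ no later than $f(v)$.

- Suppose the distance from $u$ to $v$ exceeds $r$. Then $\mathrm{Out}(u)$ omits $v$ but contains all of $Q$ from $f(u)$ onwards. If $u$ is a pivot, $v$ does not survive. Draw an arrow from $u$ to $v$.
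- Otherwise $u\in\mathrm{In}(v)$. If $v$ is a pivot that does not bridge $Q$, then $\mathrm{In}(v)$ misses $Q$, and $u$ does not survive. Draw an arrow from $v$ to $u$.

The arrows form a tournament that does not depend on the choice of pivots. For a suitable $j=\Theta(\log n/p_i)$, w.h.p. every node of in-degree at least $j$ has an arrow from a pivot. At most $2j+1$ nodes of a tournament have in-degree below $j$. So, in the absence of a bridge, at most $2j+1$ nodes survive. The same argument in the reverse graph completes the claim.

***Running time.*** The claim for one-node paths gives $|\mathrm{Near}_i(z)|\le q/p_i$ for every node $z$, since bridged nodes become singletons. For $i=0$ the bound is trivial. By a Chernoff bound, at most $K=O(k^2q)$ pivots of level $i$ lie in any $\mathrm{Near}_{i-1}(z)$.

Sample the pivots at rate $1/K$, and run one search from the sample. If a pivot reaches $z$ within $3M_i$, it is the only sampled pivot to do so with probability $\Omega(1/K)$. Thus $O(K\log n)$ searches in each direction find all the required distances. Lemma 3 applies because $3M_i\le3kD\le b^9\sigma$.

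Step 2 adds $n^{2+o(1)}$ arcs. In $\Gamma_I$, the arcs of length at most $\ell_I$ leaving a node have at most $q/p_I\le qb^8$ targets. So the final step lists $n^{2.8+o(1)}$ arcs, and the construction is fast.

***Effect on a path.*** Fix a simple path $\Pi$ in $G$ of length at most $D$. We track disjoint subpaths called *pieces*, starting with $\Pi$ itself. To cut an arc is to split its piece there. At level $i$ we do the following.

- (a) Cut each arc across which $\lfloor\text{distance along }\Pi/\ell_i\rfloor$ changes. This makes at most $k^i$ cuts and leaves pieces of length at most $\ell_i$.
- (b) Retire every bridged piece. Since $r+\ell_i\le3M_i$, its ends are joined through a pivot by arcs of $F$ of total length at most $6M_i$. Also discard any piece for which the conclusion of the claim fails. W.h.p. there is none.
- (c) Cut the remaining pieces at arcs between different new classes.

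Each resulting piece $Q$ is a path in $\Gamma_i$ with $|\mathrm{Near}_i(Q)|\le q/p_i$. Let $m_i$ be the number of pieces, and let $h_i=p_i\sum_Q|\mathrm{Near}_i(Q)|$. Initially $m_0=1$ and $h_0\le1$.

After (a), let $J$ count the pairs of a piece $Q$ and a pivot in $\mathrm{Near}_{i-1}(Q)$. Each cut in (a) adds at most $q/p_{i-1}$ to the total size of these sets. Conditioned on the earlier levels,
$$\mathbb E J\le k^2(h_{i-1}+qk^i).$$

Call it an *irregularity* when an arc of a piece leaves some $\mathrm{Out}(p)$ or enters some $\mathrm{In}(p)$. For a given ball, an arc of length $\ell$ does so for at most $\ell$ values of $r$. The number $e$ of irregularities therefore satisfies
$$\mathbb E e\le(2\ell_i/M_i)\,\mathbb EJ\le2(h_{i-1}+qk^i).$$

Along a piece, the number of changes of membership in one ball is at most one plus twice the number of its irregularities. Hence
$$m_i\le m_{i-1}+k^i+2J+2e.$$

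On a stretch without irregularities, membership in every ball is monotone. The new pieces of that stretch therefore lie in distinct classes. Their $\mathrm{Near}_i$ sets are disjoint and, by the claim, have total size at most $q/p_i$. Hence
$$h_i\le q\,(m_{i-1}+k^i+e).$$

For $\psi_i=\mathbb E[m_i+kh_i]$, these inequalities give
$$\psi_i\le5kq\,\psi_{i-1}+7q^2k^{i+2}.$$
Thus $\psi_i\le\beta k^i$ for all $i\le I$, where $\beta=2^{O(\sqrt{\log n}\log\log n)}$.

Replace each retired piece of $\Pi$ by its shortcut. Replace the pattern arcs inside the final pieces by their copies in $F$. The expected length of the new walk is at most
$$D+\sum_i6M_i(\psi_{i-1}+k^i)=O(I\beta k^2D)=o(\alpha D).$$
If no piece was discarded, its only pattern arcs are cut arcs. The expected number of cuts is at most $\sum_i(k^i+\psi_i)=b^6n^{o(1)}$.

By Markov's inequality, with probability at least $1/2$ the walk has length at most $\alpha D/2$ and at most $b^7$ pattern arcs. Repeat the construction $O(\log n)$ times and take the union of the sets $F$. W.h.p., every pair at distance at most $D$ now has such a walk.

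***The graph $G'$.*** Add $F$ to $G$ and raise every pattern length below $b\sigma$ to $b\sigma$. No distance decreases, and each walk above grows by at most $D$.

A shortest path of length $\ell$ in $G$ splits, as in (a), into at most $\ell/D+1$ subpaths of length at most $D$, joined by at most $\ell/D$ arcs. In $G'$ the joining arcs have total length at most $2\ell$. So the ends are at distance at most
$$(\ell/D+1)(\alpha/2+1)D+2\ell\le\alpha(\ell+D).\qquad∎$$

### C. Computing a Potential

Coarsening distorts distances, so we use it only to find a reweighting. A *potential* is an integer function $\phi$ with $\phi(o)=0$ and $\phi(z')\le\phi(z)+\ell$ for every arc $z\to z'$ of length $\ell$. It bounds the distances from $o$ from below. Put $\Lambda=(2\alpha)^{80}=n^{o(1)}$.

**Lemma 5.** *Let $G$ be a pattern graph with $d_G(o,z)\le N^4$ for all $z$. A fast computation finds a potential with $\phi(z)\ge\lfloor d_G(o,z)/\Lambda\rfloor$ for all $z$.*

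*Proof.* Use Lemma 4 to build $G_0=G,G_1,\dots,G_{80}$, where $G_i$ has grain $b^i$. Write $d_i$ for distance in $G_i$ and put $D_i=b^{8+i}$. Since $N^4=b^{80}$,
$$d_{80}(o,z)\le\alpha^{80}\Big(N^4+\sum_{i<80}D_i\Big)\le b^{89}.$$
One search therefore computes $\phi_{80}=d_{80}(o,\cdot)$. For $i=79,\dots,0$, define
$$g=\lfloor\phi_{i+1}/(2\alpha)\rfloor,\qquad \phi_i(y)=\min_x\big(g(x)+d_i(x,y)\big).$$
Each $\phi_i$ is a nonnegative potential of $G_i$. Since $d_i\ge d_0$, induction and the triangle inequality give $\phi_i(y)\ge\lfloor d_0(o,y)/(2\alpha)^{80-i}\rfloor$. We return $\phi_0$.

It remains to compute $\phi_i$ with searches of small radius. Because $\phi_{i+1}$ is a potential of $G_{i+1}$, Lemma 4 gives
$$g(z)\le g(x)+\tfrac12\big(d_i(x,z)+D_i\big)+1.\tag{1}$$
Put $E=D_i+2$, and let $x$ attain the minimum for $y$. Then $g(x)+d_i(x,y)\le g(y)$, so (1) gives $d_i(x,y)\le E$. Every node $z$ on a shortest path from $x$ to $y$ satisfies
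$$g(x)\le g(z)\le g(x)+E,$$
by the minimality of $x$ and by (1).

Partition the nodes by their $g$-values into intervals of width $2E$. Form a second partition with the intervals shifted by $E$. The path lies within one class of one of these partitions.

Search each of the two restricted graphs to radius $2E\le b^{9+i}$, giving $z$ the start time $g(z)$ minus the left end of its interval. Add the left ends back. The smaller of the two results at $y$ is $\phi_i(y)$. ∎

### D. Minimum Tree Size Algorithm

**Lemma 6.** *For an integer $U=O(L+1)$, finding all distances below $U$ from $o$ in $P(\rho)$ is fast.*

*Proof.* Cap all costs at $U$, and add a link of cost $U$ from $o$ to every node. Distances below $U$ do not change.

Following [18], we solve the problem for the costs $\lfloor\text{cost}/2^i\rfloor$, for $i=\lfloor\log_2U\rfloor+1,\dots,0$. In the first instance all costs are zero. In each later instance, twice the previous distances form a potential within $N$ of the new distances.

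Fix one instance. Multiply its costs and this potential by $N^2$, and call the results $c_0$ and $\pi_0$. Let $c_j$ add $j$ to the cost of every arc under $c_0$. The move costs under $c_j$ still form one matrix $\rho_j$ shared by all rows.

We compute potentials $\pi_j$ for $c_j$, for $j\le T=\lceil18\Lambda\ln N\rceil$. Let $\gamma_j(z)$ be the distance to $z$ under $c_j$ minus $\pi_j(z)$. We maintain $\gamma_j\le N^3+jN$.

The *reduced cost* of an arc $z\to z'$ is $\hat c=c_j+\pi_j(z)-\pi_j(z')\ge0$. The distance to $z$ under $\hat c$ is $\gamma_j(z)$. We approximate these costs by a pattern graph $G$. Each link with $\hat c\le N^4$ becomes an explicit arc of length $\hat c$. For each power of two $\theta\le N^4$ and each $a\in\{0,1,2\}$, add the pattern
$$A=\lfloor\pi_j/\theta\rfloor,\qquad B=\lceil\rho_j/\theta\rceil-a,\qquad\text{length }3\theta.$$

For a move $(u,x)\to(u,y)$, the integer $A(u,x)+\lceil\rho_j(x,y)/\theta\rceil-A(u,y)$ lies strictly between $\hat c/\theta-1$ and $\hat c/\theta+2$. So the three patterns for $\theta$ contain every move with $\hat c\le\theta$, and only moves with $\hat c<3\theta$.

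Thus every arc of $G$ is at least as long as its reduced cost. Every arc with $\hat c\le N^4$ has a copy of length at most $6\hat c+3$. In particular,
$$\gamma_j(z)\le d_G(o,z)\le6\gamma_j(z)+3N\le N^4.$$

Obtain $\phi$ from Lemma 5 and put $\pi_{j+1}=\pi_j+\lfloor\phi/6\rfloor$. Along any arc, $\phi$ increases by at most $6\hat c+3$. For arcs with $\hat c>N^4$, this holds because $0\le\phi\le N^4$. So $\lfloor\phi/6\rfloor$ increases by at most $\hat c+1$, and $\pi_{j+1}$ is a potential for $c_{j+1}$.

Passing to $c_{j+1}$ adds at most $N-1$ to a distance. Hence
$$\gamma_{j+1}\le\gamma_j+N-1-\Big\lfloor\frac{\gamma_j}{6\Lambda}\Big\rfloor\le\Big(1-\frac1{6\Lambda}\Big)\gamma_j+N.$$
This preserves the invariant and gives $\gamma_T\le1+6\Lambda N$. So $\pi_T$ differs from the distances under $c_0$ by at most $TN+6\Lambda N+1<N^2/2$. Those distances are multiples of $N^2$, and rounding recovers them. ∎

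*Proof of Theorem 1.* Run Fig. 1 with Lemma 6. By Lemma 1, this yields $L$ and every distance $d(u,v)\le L$.

For each such pair with $u\ne v$, one of two cases holds. Either an edge $(u,v)$ achieves $d(u,v)$ when its premises are proved optimally, or some $x\notin\{u,v\}$ has $d(u,x)+d(x,v)=d(u,v)$. We test the edges in $O(n^2)$ operations. To find the vertices $x$, count them in groups of size $b$ with $(n/b)^3$ calls to Lemma 2, and scan one nonempty group per pair.

These choices describe an optimal proof. The description is well founded: splitting at $x$ strictly decreases $d$, and passing to a premise does not increase $d$ and moves to children. The whole computation is fast, and $\mu/20>6\cdot10^{-6}$. ∎

## V. Near-Optimal Tree Size

Reweighting destroys the symmetry of the moves. An approximation algorithm can keep that symmetry and use it to run much faster.

Fix $\eta$ with $n^{-O(1)}\le\eta\le1$, and an estimate $\rho$ whose finite entries are $O(L)$. We approximate the distances in $P(\rho)$ within a factor $1+\eta$. The notation $\tilde O$ hides $\mathrm{polylog}(nL)$ factors.

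### A. Blocks and Strips

For each scale $w=1,2,4,\dots$, consider the undirected graph on $V$ of pairs with $w\le\rho(x,y)<2w$. We partition its edges by ball growing [26].

Pick a non-isolated vertex, and let $V_i$ be its ball of $i$ hops. Take the least $i$ with $|V_{i+1}|\le2|V_i|$, so that $i\le\log_2n$. The edges touching $V_i$ form a *block* with vertex set $V_{i+1}$. Delete $V_i$ and repeat.

The blocks of one scale have at most $2n$ vertices in total. In a breadth-first tree of a block, every path costs at most $\kappa w$, where $\kappa=4\lceil\log_2n\rceil+4$.

The *skeleton* consists of all links and, in every row, the moves along these trees in both directions. It has $\tilde O(n^2)$ arcs and reaches the same nodes as $P(\rho)$. We ignore unreachable nodes.

A *strip* is the copy of a block in one row. In any subgraph of $P(\rho)$ containing the skeleton, distances from $o$ vary by at most $\kappa w$ on a strip of scale $w$.

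### B. Sampling Moves

The algorithm runs $T=\lceil\kappa\log_2(3n)/\eta\rceil$ rounds. Round $i$ computes the distances $\phi_i$ in the skeleton together with some sampled moves.

Fix a strip of scale $w$ in row $u$. For each edge of its block, in each direction, define the *excess* and the *weight*
$$e_i(x,y)=\phi_i(u,y)-\phi_i(u,x)-\rho(x,y),\qquad W_i(x,y)=2^{\sum_{j<i}e_j(x,y)/(\kappa w)}.$$
Every excess is at most $\kappa w$. Put $W_i(y)=\sum_xW_i(x,y)$.

A *draw* for the strip selects at most one neighbor $x$ for each $y$, such that $x$ is selected with probability at least $W_i(x,y)/(32W_i(y))$. Selections for different $y$ may be correlated.

**Lemma 7.** *Independent draws for all strips can be made in time $\tilde O(Tn^\omega)$ w.h.p.*

*Proof.* Fix a block and one of its vertices $x_0$. With $\Phi=\sum_{j<i}\phi_j$, put
$$A(u,x)=\Big\lfloor\frac{\Phi(u,x)-\Phi(u,x_0)}{\kappa w}\Big\rfloor,\qquad B(x,y)=\Big\lfloor\frac{(i-1)\rho(x,y)}{\kappa w}\Big\rfloor.$$
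Both have absolute value at most $T$. Choose independent integers $\xi(u,x)\ge0$ with $\Pr[\xi\ge j]=2^{-j}$. For each $(u,y)$, select the neighbor $x$ maximizing $\xi(u,x)-A(u,x)-B(x,y)$, provided it is unique.

Fix $(u,y)$. Write $a_x=-A(u,x)-B(x,y)$, $S=\sum_x2^{a_x}$ and $\theta=\lceil\log_2S\rceil+1$. The score of $x$ reaches $\theta$ with probability $2^{a_x-\theta}\ge2^{a_x}/(4S)$. Independently, all other scores stay below $\theta$ with probability at least $1/2$. The two roundings lose at most a factor 4, so $2^{a_x}/S\ge W_i(x,y)/(4W_i(y))$. This gives the required probability.

To compute the selections, use the polynomial encoding of [27]. Multiply the matrices with entries $X^{\xi(u,x)-A(u,x)}$ and $X^{-B(x,y)}$, with 0 for non-edges. An entry of the product has leading coefficient 1 exactly when the maximizer is unique. A second product, with each entry of the first matrix multiplied by the index $x\in\{1,\dots,n\}$, identifies it.

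W.h.p. all exponents have absolute value $O(T+\log n)$. A block on $m$ vertices thus costs $\tilde O(T\lceil n/m\rceil m^\omega)$. The sum over all blocks is $\tilde O(Tn^\omega)$. ∎

### C. The Rounds

The distances in a round depend on its samples, which complicates the sampling argument. We avoid this dependence by using a fresh sample for each distance window.

In round $i$, give every strip $\kappa+1$ lists of moves, numbered from 0. Each list is the union of $\Theta(\kappa T\log n)$ independent draws. Run Dijkstra's algorithm with a fixed rule for ties. When a node is settled at distance $\ell$, relax its skeleton arcs. For each strip containing it, of scale $w$, also relax its outgoing moves in list number
$$\lfloor\ell/w\rfloor\bmod(\kappa+1).$$
The resulting distances are $\phi_i$.

**Lemma 8.** *W.h.p., in every strip and for every $y$, the moves into $y$ with $e_i(x,y)>0$ have total weight at most $W_i(y)/T$.*

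*Proof.* Fix one list of the strip. Condition on the earlier rounds and on all other lists. Let $Z$ be the set of nodes that consult this list.

We first show that $Z$ and its distances do not depend on the contents of the list. The run is unaffected until the list is first consulted, say in the window $[jw,(j+1)w)$. Its moves cost at least $w$, so they cannot affect the run before distance $(j+1)w$. Distances on the strip vary by at most $\kappa w$, so no later window consults this list.

Order the neighbors $x$ of $y$ with $(u,x)\in Z$ by $\phi_i(u,x)+\rho(x,y)$. Put $\delta=1/((\kappa+1)T)$. If their total weight is at least $\delta W_i(y)$, let $Q$ be the shortest prefix of at least that weight. This prefix is independent of the list.

Each draw selects a member of $Q$ for $y$ with probability at least $\delta/32$. So w.h.p. the list contains a move from $Q$ to $y$, and that move is relaxed. Then only neighbors before the last member of $Q$ can have positive excess.

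In either case, the moves from $Z$ into $y$ with positive excess have weight below $\delta W_i(y)$. Sum over the $\kappa+1$ lists. ∎

*Proof of Theorem 2.* In one round, a weight at most doubles, and it grows only if its excess is positive. Lemma 8 gives $W_{i+1}(y)\le(1+1/T)W_i(y)$. Since $W_1(y)\le n$, we get $W_{T+1}(y)\le3n$. For every move of scale $w$, it follows that
$$\frac1T\sum_{i=1}^Te_i(x,y)\le\frac{\kappa w\log_2(3n)}T\le\eta\,\rho(x,y).$$

Links are relaxed in every round. So the average of $\phi_1,\dots,\phi_T$ increases along each arc of $P(\rho)$ by at most $1+\eta$ times its cost. Summing along a shortest path shows that this average is at most $1+\eta$ times the true distance. The same holds for $\min_i\phi_i$.

This minimum is the cost of a path that we have found. It is symmetric with zero diagonal because of the links of cost 0. The rounds call Lemma 7 $\tilde O(T^2)$ times and take $\tilde O(n^\omega\eta^{-3})$ time in total.

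We may assume $\varepsilon\ge1/n$, since otherwise Knuth's algorithm meets the bound. In pass $j$ of Fig. 1, use $\min_i\phi_i$ with $\eta=\varepsilon/(4j^2)$. By Lemma 1, the accuracy factor never exceeds
$$\prod_{j\ge1}\Big(1+\frac{\varepsilon}{4j^2}\Big)\le e^{\varepsilon/2}\le1+\varepsilon.$$
There are $O(\log L)$ passes. Each arc of a stored path is one inference whose side premises were proved in the previous pass. The stored shortest path trees therefore describe the required proof. ∎

## VI. Reductions from Triangle Problems

The following reduction explains why triangle algorithms and matrix multiplication appear above.

**Proposition 1.** *Let $W=2^w-1$ with $w\ge2$. Take a complete tripartite graph on $m$ vertices with integer weights in $[0,W/3]$ and minimum triangle weight $\tau$. In $O(m^2w)$ time one can build a c-graph on $O(mw)$ terms with $L=3W+4+\tau$.*

*Proof.* Call the parts $A,B,C$, and give weight 0 to pairs within a part. For each of $A\cup B$, $B\cup C$ and $C\cup A$, build the following gadget with fresh symbols. Include all congruence edges, with the usual premises.

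For each vertex $x$ and bit position $0\le j<w$, create a constant $x_j$ and equate it to a hub constant for position $j$. Equate $x_j$ and $y_j$ if bit $j$ of the weight of $xy$ is 0. For $x\ne y$, the distance $d(x_j,y_j)$ is one plus that bit. Define
$$T_{w-1}(x)=x_{w-1},\qquad T_j(x)=f_j(T_{j+1}(x),T_{j+1}(x),x_j).$$
By downward induction, the edge between $T_j(x)$ and $T_j(y)$, for $j<w-1$, costs $\sum_{i\ge j}2^{i-j}d(x_i,y_i)$. Indeed, costs at one level are within a factor 2 of each other, so no detour within a gadget is cheaper. At level 0, the cost is $W$ plus the weight of $xy$.

For each $x\in B\cup C$, equate its two copies of $T_0(x)$. A simple path between the two copies of $T_0(a)$, for $a\in A$, needs two equalities and a congruence edge in each gadget. With exactly three congruence edges, it traces a triangle through $a$. It then costs $3W+2$ plus the triangle's weight, which is at most $4W+2$ in all. With more congruence edges, it costs at least $4W+2$.

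Finally, for each $a\in A$, apply a fresh unary symbol $h_a$ to both copies of $T_0(a)$. Equate one result to $s$ and the other to $t$. This takes the minimum over $a$ and adds 2. ∎

Minimum-weight triangle is subcubically equivalent to APSP [24]. So any truly subcubic exact algorithm for polynomial $L$ yields one for APSP with polynomially bounded weights.

Taking $w=2$ and weights in $\{0,1\}$ encodes triangle detection as $L=13$ versus $L\ge14$. For fixed $\varepsilon<1/13$, any improvement to the exponent in Theorem 2 therefore carries over to triangle detection. Both statements concern c-graphs that may have quadratically many equality edges.

## VII. Conclusion and Future Work

For terms of bounded arity and $L\le2^{n^{o(1)}}$, randomized algorithms find a proof of minimal tree size in truly subcubic time. For fixed $\varepsilon$, they find a $(1+\varepsilon)$-approximate proof in time $n^{\omega+o(1)}$.

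We do not know whether the cubic bound can be beaten when $L$ is exponential. Nor do we know whether the algorithms can be derandomized, or whether c-graphs with only $O(n)$ equality edges allow better exponents. Neither algorithm has been implemented, and the exact one has very large hidden constants.
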